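# Linear Pools Are Optimal for Online Learning with CRPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two rules are standard for combining $N$ probability forecasts on $[a,b]$ under the continuous ranked probability score (CRPS). A nonlinear rule has regret at most $\frac{b-a}{2}\ln N$, while the exponentially weighted mixture has regret at most $2(b-a)\ln N$. We ask whether this factor four is the price of forecasting with a mixture. It is not: an explicit mixture, whose weights depend on the current forecasts, attains the optimal bound $\frac{b-a}{2}\ln N$. We then find the exact minimax regret when the weights see the current forecasts only through a prescribed set of moments. For every $N\ge2$ it equals $c\,(b-a)\ln N$, with $c$ given by a variational formula. The constant is $2$ when no moments are seen, $1$ for the means, and $\frac12+\Theta(1/k)$ for the best $k$ moments. It equals $\frac12$ if and only if the moments determine the distribution.

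## 1 Introduction

Forecasts of temperatures, loads and prices are often issued as probability distributions, and several of them are usually available for the same quantity. A standard loss of a distribution function $F$ on an outcome $y\in[a,b]$ is
$$
\mathrm{CRPS}(F,y)=\int_a^b\bigl(F(u)-H_y(u)\bigr)^2du,
$$
where $H_y(u)=1$ for $u\ge y$ and $H_y(u)=0$ otherwise.

The most common combination of forecasts $F_1,\dots,F_N$ is a *linear pool* $\sum_i v_iF_i$, where $v$ is a probability vector (Gneiting and Ranjan 2013). A pool is easy to sample from. It also stays in every convex class containing the experts' forecasts, such as the Gaussian mixtures or the distributions with a given bound on the density.

V'yugin and Trunov (2019) studied this problem in the framework of prediction with expert advice. They applied the aggregating algorithm (AA) of Vovk (1990, 1998) at each threshold $u$ and obtained the regret bound $\frac{b-a}{2}\ln N$. The resulting forecast is not a pool. For the exponentially weighted average (WA), which is a pool, their bound is $2(b-a)\ln N$.

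To our knowledge, no better bound for pools has appeared since. Korotin, V'yugin and Burnaev (2021) extend both rules to many integral losses, and for CRPS and the energy distance their mixtures again lose a factor four. Dhanuka et al. (2026) compete with the best fixed pool, but forecast by the nonlinear rule. Thorey, Mallet and Baudin (2017), Neyman and Roughgarden (2021), and Allen, Ginsbourger and Ziegel (2024) learn pooling weights from past scores.

Two restrictions are combined in WA: the forecast is a mixture, and its weights ignore the current forecasts. Which of them costs the factor four? For point forecasts under square loss, where the same factor occurs (Kivinen and Warmuth 1999), the question does not arise, since any number between the experts' forecasts is a mixture of them. For distribution functions, one weight vector has to serve all thresholds at once.

In Section 3 we show that the first restriction costs nothing. In Section 4 we determine the cost of the second one for any set of observed moments. The minimax regret of pools is exactly $c\,(b-a)\ln N$, and Section 5 gives the following values.

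| What the weights know about the current forecasts | $c$ |
|---|---|
| nothing, or the probabilities of finitely many fixed intervals | $2$ |
| the means (no other single moment is better) | $1$ |
| the best $k$ moments | $\frac12+\Theta(1/k)$ |
| the whole distributions | $\frac12$ |

Several ingredients are borrowed. The reduction of mixability to two forecasts, the rule for scalar square loss, and lower bounds by nearly identical experts go back to Vovk (1990, 1998) and Haussler, Kivinen and Warmuth (1998). Changing the parameter to make a loss exponentially concave is an idea of Kamalaruban, Williamson and Zhang (2015). The closest statistical counterpart of Section 3 is the stochastic mixability of square loss on convex models (van Erven et al. 2015).

## 2 Preliminaries

### 2.1 Online learning

Let $\Gamma$ be the set of distribution functions of probability measures on $[a,b]$. Norms and inner products are those of $L^2[a,b]$, so $\mathrm{CRPS}(F,y)=\|F-H_y\|^2$. There are $N\ge2$ experts, and the learner's strategies are deterministic.

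**Protocol 1**

---
**FOR** $t=1,2,\dots$

1. The experts announce $F_{1,t},\dots,F_{N,t}\in\Gamma$.
2. The learner announces $F_t\in\Gamma$.
3. An outcome $y_t\in[a,b]$ is revealed.

**ENDFOR**

---

The regret to expert $i$ after $T\ge0$ steps is
$$
R^i_T=\sum_{t=1}^T\bigl(\mathrm{CRPS}(F_t,y_t)-\mathrm{CRPS}(F_{i,t},y_t)\bigr).
$$
The *minimax regret* of a class of strategies is the least bound on $R^i_T$ that a strategy of the class guarantees for all $i$, all $T$ and all plays.

### 2.2 Aggregating algorithm

Let $c>0$, and let $q$ be a probability vector with positive entries. The algorithm needs a forecast $F$ such that
$$
e^{-\mathrm{CRPS}(F,y)/c}\ \ge\ \sum_{i=1}^N q_i\,e^{-\mathrm{CRPS}(F_i,y)/c}\qquad\text{for all }y. \tag{1}
$$

**Regret analysis.** Fix numbers $r_1,\dots,r_N$ and put $x_{i,t}=e^{(R^i_t-r_i)/c}$. Suppose that $F_t$ satisfies (1) with $q_i$ proportional to $x_{i,t-1}$. Then $\sum_ix_{i,t}\le\sum_ix_{i,t-1}$. Consequently
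$$
\sum_{i=1}^N e^{-r_i/c}\le1 \tag{2}
$$
implies $R^i_T\le r_i$ for all $i$ and $T$. In particular, one can take $r_i=c\ln N$.

**The two known rules.** V'yugin and Trunov (2019) obtain (1) with $c=2(b-a)$ for $F=\sum_iq_iF_i$, and with $c=\frac{b-a}2$ for
$$
F(u)=\frac12-\frac14\ln\frac{\sum_iq_ie^{-2F_i(u)^2}}{\sum_iq_ie^{-2(1-F_i(u))^2}}. \tag{3}
$$
To see that (3) need not be a pool, take $[a,b]=[0,1]$, $F_1=H_1$, $F_2=\frac12(H_0+H_{1/2})$ and equal weights. Every pool has $F(3/4)=2F(1/4)$, whereas (3) gives $F(3/4)=0.5$ and $F(1/4)\approx0.307$.

**Reduction to two forecasts.** Suppose that for all $A,B\in\Gamma$ and $p\in(0,1)$ we can find $v\in[0,1]$ with
$$
e^{-\mathrm{CRPS}((1-v)A+vB,\,y)/c}\ge(1-p)\,e^{-\mathrm{CRPS}(A,y)/c}+p\,e^{-\mathrm{CRPS}(B,y)/c}\quad\text{for all }y. \tag{4}
$$
Put $A_1=F_1$ and $Q_i=q_1+\dots+q_i$. Let $A_i$ be the pool given by (4) for $A=A_{i-1}$, $B=F_i$ and $p=q_i/Q_i$. By induction,
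$$
Q_i\,e^{-\mathrm{CRPS}(A_i,y)/c}\ge\sum_{j\le i}q_j\,e^{-\mathrm{CRPS}(F_j,y)/c}.
$$
Thus $A_N$ is a pool satisfying (1).

**Hoeffding's inequality.** We will use
$$
1-\lambda+\lambda e^s\le e^{\lambda s+s^2/8}\qquad\text{for all real }\lambda\text{ and }s. \tag{5}
$$
For $\lambda\in[0,1]$ this is the lemma of Hoeffding (1963). For other $\lambda$, Bernoulli's inequality gives the stronger bound $1+\lambda(e^s-1)\le e^{\lambda s}$.

## 3 AA with linear pools

### 3.1 An optimal pooling rule

**Theorem 1.** *Let $c=\frac{b-a}{2}$. Given $A,B\in\Gamma$ and $p\in(0,1)$, let $x_-$ and $x_+$ be the infimum and the supremum over $y$ of*
$$
x(y)=\bigl(\mathrm{CRPS}(A,y)-\mathrm{CRPS}(B,y)\bigr)/c .
$$
*Then (4) holds with*
$$
v=\frac1{x_+-x_-}\,\ln\frac{1-p+pe^{x_+}}{1-p+pe^{x_-}}\in[0,1], \tag{6}
$$
*where (6) is understood as a limit if $x_+=x_-$. Hence (1) can always be satisfied by a linear pool.*

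Thus $v$ is the posterior weight $pe^x/(1-p+pe^x)$ of $B$, averaged over the range of possible score differences. The proof rests on the following form of the mixability of scalar square loss.

**Lemma 1.** *Let $x_-\le x_+$, $L=x_+-x_-$, and let $v$ be given by (6). Then $v\in[0,1]$ and*
$$
\ln(1-p+pe^x)\le vx+v(1-v)L^2/8\qquad\text{for }x\in[x_-,x_+].
$$

*Proof.* By continuity we may assume $L>0$. The function $f(x)=\ln(1-p+pe^x)$ is convex with derivative in $[0,1]$, and $v$ is the slope of its chord. So $v\in[0,1]$, and $f(x)-vx$ attains its maximum $C$ on $[x_-,x_+]$ at both endpoints.

Put $m=(2v-1)L^2/8$ and choose a real $\lambda$ with $(1-\lambda)x_-+\lambda x_+=m$. Write $\Lambda[\psi]=(1-\lambda)\psi(x_-)+\lambda\psi(x_+)$. By (5),
$$
\Lambda[e^{\beta x}]\le e^{\beta m+\beta^2L^2/8}.
$$
For both $\beta=-v$ and $\beta=1-v$, the exponent on the right equals $v(1-v)L^2/8$. Therefore
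$$
e^C=(1-p)\,\Lambda[e^{-vx}]+p\,\Lambda[e^{(1-v)x}]\le e^{v(1-v)L^2/8}.
$$
QED

*Proof of Theorem 1.* Let $n=\|B-A\|^2$. We have
$$
c\,\bigl(x(y)-x(y')\bigr)=2\langle B-A,\,H_y-H_{y'}\rangle,\qquad \|H_y-H_{y'}\|^2\le b-a=2c.
$$
Hence $L^2\le8n/c$. Expanding the square gives
$$
\mathrm{CRPS}((1-v)A+vB,y)=\mathrm{CRPS}(A,y)-cv\,x(y)-v(1-v)n.
$$
By Lemma 1, the left side of (4) is therefore at least $e^{-\mathrm{CRPS}(A,y)/c}(1-p+pe^{x(y)})$, which is the right side of (4). QED

The resulting strategy is as follows.

**Protocol 2**

---
Put $c=\frac{b-a}2$ and $w_{i,1}=1$ for all $i$.

**FOR** $t=1,2,\dots$

1. Read $F_{1,t},\dots,F_{N,t}$ and put $A=F_{1,t}$.
2. For $i=2,\dots,N$, compute (6) with $B=F_{i,t}$ and $p=w_{i,t}/\sum_{j\le i}w_{j,t}$, and replace $A$ by $(1-v)A+vB$.
3. Announce $F_t=A$ and read $y_t$.
4. Put $w_{i,t+1}=w_{i,t}\,e^{-\mathrm{CRPS}(F_{i,t},y_t)/c}$.

**ENDFOR**

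---

**Theorem 2.** *The forecasts of Protocol 2 are linear pools, and for all $i$ and $T$*
$$
\sum_{t=1}^T\mathrm{CRPS}(F_t,y_t)\le\sum_{t=1}^T\mathrm{CRPS}(F_{i,t},y_t)+\frac{b-a}2\ln N .
$$

*Proof.* Combine Theorem 1 with the regret analysis of Section 2.2. QED

No strategy in Protocol 1 guarantees a smaller bound. This follows from the classical lower bound for square loss, and we include a proof at the end of Section 4.

Note that $c\,x'(y)=2(A(y)-B(y))$ almost everywhere. For step functions on a common grid of $d$ points, $x_\pm$ are therefore found in one pass. A step of Protocol 2 then takes $O(Nd)$ operations, as does a step of WA.

### 3.2 Extensions

**Confidence levels.** Suppose that expert $i$ reports a confidence $p_{i,t}\in[0,1]$, not all of them zero. Let $\Delta_{i,t}=\mathrm{CRPS}(F_t,y_t)-\mathrm{CRPS}(F_{i,t},y_t)$. As in Chernov and Vovk (2009) and V'yugin and Trunov (2019), use $q_i\propto p_{i,t}w_{i,t}$ on the experts with positive confidence, and update $w_{i,t+1}=w_{i,t}e^{p_{i,t}\Delta_{i,t}/c}$. By (1) and $e^{pz}\le1-p+pe^z$, the total weight does not increase. So a pool of the active experts guarantees $\sum_tp_{i,t}\Delta_{i,t}\le\frac{b-a}2\ln N$.

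**Competing with all fixed pools.** Inequality (1), with $c=\frac{b-a}2$, can still be met by a pool when the sum is replaced by an integral over the simplex of pools. Indeed, approximate the mixing measure weakly by finitely supported ones, note that a pool of pools is a pool, and pass to a convergent subsequence of weight vectors. Bounds derived from this integral inequality, as in Dhanuka et al. (2026), thus do not require the nonlinear rule.

**Kernel scores.** Let $y\mapsto H_y$ be any bounded measurable map from an outcome space to a separable Hilbert space, and put $\rho(y,y')=\|H_y-H_{y'}\|^2$. For independent $X,X'\sim F$, the corresponding kernel score (Gneiting and Raftery 2007) is
$$
\|\mathbb E H_X-H_y\|^2=\mathbb E\rho(X,y)-\tfrac12\mathbb E\rho(X,X').
$$
The proof of Theorem 1 applies word for word with $c=\frac12\sup\rho$.

For the Brier score this gives $c=1$, so a pool attains the constant of Vovk and Zhdanov (2009). For the energy score, where $\rho(y,y')=|y-y'|$ on a Euclidean set of diameter $D$, a pool has regret at most $\frac D2\ln N$ in every dimension. The bounds of Korotin et al. (2021) for this loss grow with the dimension, even for forecasts that are not mixtures.

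## 4 Pooling with partial information

### 4.1 The game and its constant

From now on $[a,b]=[0,1]$. For a general interval, rescaling multiplies all regrets by $b-a$. Let $\Phi$ be any set of bounded Borel functions on $[0,1]$. We call the numbers $\int\varphi\,dF$, $\varphi\in\Phi$, the *moments* of $F$.

**Protocol 3**

---
**FOR** $t=1,2,\dots$

1. The experts choose $F_{1,t},\dots,F_{N,t}\in\Gamma$, and the learner sees their moments.
2. The learner chooses a probability vector $v_t$. Its forecast is $F_t=\sum_iv_{i,t}F_{i,t}$.
3. The outcome $y_t$ and all the functions $F_{i,t}$ are revealed.

**ENDFOR**

---

For $\Phi=\emptyset$ this covers every rule whose weights depend only on the past, including WA.

Let $V$ be the space of functions $h(u)=\nu([0,u])$, where $\nu$ is a finite signed measure on $[0,1]$ of total mass zero. It contains all differences of forecasts. It also contains all right-continuous step functions on $[0,1)$, extended by $h(1)=0$, in particular $\mathbf 1=H_0-H_1$. Let $V_\Phi\subseteq V$ be the subspace of *invisible* functions, those with $\int\varphi\,d\nu=0$ for all $\varphi\in\Phi$.

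A *test pair* consists of two triples $(G_j,h_j,y_j)\in\Gamma\times V\times[0,1]$, $j=0,1$, such that $G_0-G_1$ and $h_0-h_1$ are invisible and
$$
s_0:=\langle h_0,G_0-H_{y_0}\rangle>0,\qquad s_1:=-\langle h_1,G_1-H_{y_1}\rangle>0 .
$$
It describes two situations that look the same to the learner, although a move along $h_j$ is harmful in the first and useful in the second. Define
$$
c(\Phi)=\sup\ \frac{2(s_0+s_1)}{\|h_0\|^2/s_0+\|h_1\|^2/s_1}, \tag{7}
$$
where the supremum is over all test pairs. We call the fraction the *value* of the pair.

Since $s_j\le\|h_j\|$, we have $c(\Phi)\le2$. The *basic pair*
$$
G_0=G_1=\tfrac12(H_0+H_1),\qquad h_0=h_1=\mathbf 1,\qquad y_0=1,\quad y_1=0
$$
has value $\frac12$, so $c(\Phi)\ge\frac12$.

### 4.2 The exact minimax regret

**Theorem 3.** *In Protocol 3 the learner can guarantee $R^i_T\le r_i$ for all $i$ and $T$ if and only if*
$$
\sum_{i=1}^Ne^{-r_i/c(\Phi)}\le1 .
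$$
*In particular, the minimax regret equals $c(\Phi)\ln N$ for every $N\ge2$.*

*Proof.* **Sufficiency.** Let $c=c(\Phi)$. It suffices to find $v$ in (4) that depends only on $p$ and the moments of $A$ and $B$. The moments of a pool are determined by its weights and the moments of its members, so the learner can then carry out the reduction of Section 2.2.

Fix the moments of $A$ and $B$, and let $\omega=(A,B,y)$ range over all triples consistent with them. For $v\in[0,1]$ put
$$
G_\omega(v)=(1-v)A+vB,\qquad n_\omega=\|B-A\|^2,\qquad s_\omega(v)=\langle B-A,\,G_\omega(v)-H_y\rangle .
$$
Where $s_\omega(v)\neq0$, let $\tau_\omega(v)=n_\omega/s_\omega(v)-2s_\omega(v)/c$. Define
$$
\tau_-(v)=\sup_{\omega:\ s_\omega(v)<0}\tau_\omega(v),\qquad \tau_+(v)=\inf_{\omega:\ s_\omega(v)>0}\tau_\omega(v),
$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

If $s_\omega(v)>0>s_{\omega'}(v)$, then the corresponding two triples $(G_\omega(v),B-A,y)$ form a test pair. Its value is at most $c$, and this inequality rearranges to $\tau_{\omega'}(v)\le\tau_\omega(v)$. Hence $\tau_-\le\tau_+$.

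Since $|s_\omega|\le1$, we also have $\tau_-\le2/c$ and $\tau_+\ge-2/c$. The sets $\{\tau_->\alpha\}$ and $\{\tau_+<\alpha\}$ are unions of open sets, so $\tau_\pm$ are Borel. Thus
$$
\kappa=\max\bigl(\tau_-,\min(\tau_+,0)\bigr)
$$
is a bounded Borel function with $\tau_-\le\kappa\le\tau_+$. Considering the three possible signs of $s_\omega$, we get
$$
\kappa\,s_\omega\le n_\omega-2s_\omega^2/c\qquad\text{for all }\omega\text{ and }v. \tag{8}
$$

Let $z_\omega(v)=\exp(-\mathrm{CRPS}(G_\omega(v),y)/c)$. The score has first derivative $2s_\omega$ and second derivative $2n_\omega$ in $v$. By (8),
$$
z_\omega''-\kappa z_\omega'=\frac{2z_\omega}{c}\Bigl(\frac{2s_\omega^2}c-n_\omega+\kappa s_\omega\Bigr)\le0 .
$$
Put $\psi(v)=\int_0^v\exp\bigl(\int_0^w\kappa\bigr)\,dw$. The function $z_\omega'/\psi'$ is absolutely continuous, with derivative $(z_\omega''-\kappa z_\omega')/\psi'\le0$ almost everywhere. So $z_\omega\circ\psi^{-1}$ is concave for every $\omega$. The choice $v=\psi^{-1}(p\,\psi(1))$ does not depend on $\omega$ and gives $z_\omega(v)\ge(1-p)z_\omega(0)+pz_\omega(1)$. This is (4).

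**Necessity.** Fix a strategy that guarantees the bounds $r_i$, and let $0<c<c(\Phi)$. It suffices to prove (2), since we can then let $c\uparrow c(\Phi)$.

Choose a test pair of value greater than $c$. Let $G'$ be the distribution function of the probability measure proportional to $|dh_0|+|dh_1|$. Replace each $G_j$ by $(1-\beta)G_j+\beta G'$ with a small $\beta>0$. This yields a test pair of value $(1+\gamma)c$, with $\gamma>0$, such that $G_j+d\,h_j\in\Gamma$ for all sufficiently small real $d$.

Let $J\in\{0,1\}$ be random with $\mathbb P(J=0)=s_1/(s_0+s_1)$. Put
$$
S=\langle h_J,G_J-H_{y_J}\rangle,\qquad \mu=\mathbb E\|h_J\|^2/c>0 .
$$
Then $\mathbb ES=0$ and $\mathbb ES^2=s_0s_1$, and the value of the pair equals $2\mathbb ES^2/\mathbb E\|h_J\|^2$. Hence $2\mathbb ES^2/c^2=(1+\gamma)\mu$.

At any moment of any play, the numbers $x_i=e^{(R^i-r_i)/c}$ are at most $1$. Suppose that their sum $X$ has initial value $X_0>1$. We show that whenever $X\ge X_0$, the adversary can increase $X$ by a fixed positive amount. This contradicts $X\le N$.

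Label the experts so that $x_1$ and $x_2$ are the two largest. Both are at least $\xi=(X_0-1)/(N-1)$. For a small $\varepsilon>0$ put
$$
d_1=\varepsilon x_2,\qquad d_2=-\varepsilon x_1,\qquad d_i=0\quad(i>2).
$$
Then $|d_i|\le\varepsilon$, $\sum_ix_id_i=0$ and $\sum_ix_id_i^2\ge2\xi^3\varepsilon^2$.

Let expert $i$ forecast $G_J+d_ih_J$, and let the outcome be $y_J$. The moments of these forecasts do not depend on $J$, so neither do the learner's weights. Its forecast is $G_J+\delta h_J$, where $\delta$ is not random and $|\delta|\le\varepsilon$. In this step $x_i$ is multiplied by
$$
M_i=\exp\Bigl(\frac{2S(\delta-d_i)+\|h_J\|^2(\delta^2-d_i^2)}{c}\Bigr).
$$
Taylor's formula gives
$$
\mathbb EM_i=1+\mu(\delta^2-d_i^2)+(1+\gamma)\mu(\delta-d_i)^2+O(\varepsilon^3),
$$
where the implied constant depends only on $c$ and the pair. Using $\sum_ix_id_i=0$, we obtain
$$
\mathbb E\sum_ix_i(M_i-1)=\mu\Bigl((2+\gamma)\delta^2X+\gamma\sum_ix_id_i^2\Bigr)+O(N\varepsilon^3)\ \ge\ \mu\gamma\xi^3\varepsilon^2 \tag{9}
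$$
for a sufficiently small $\varepsilon$ that does not depend on the step. At least one value of $J$ achieves this increase. The strategy is deterministic, so the adversary can select that value before the step. QED

**Unrestricted forecasts.** The same argument shows that (2), with $c=\frac12$, is necessary in Protocol 1. Take $c<\frac12$ and the basic pair, which needs no modification. The experts' forecasts then do not depend on $J$.

Project the learner's forecast orthogonally onto the line $\{G_0+\delta\mathbf 1:\delta\in\mathbb R\}$. This line contains $H_0$ and $H_1$, so the projection increases neither of the two possible losses. Hence $x_i$ is multiplied by at least $M_i$, for some real $\delta$. If $|\delta|\le2\varepsilon$, then (9) holds as before. Otherwise Jensen's inequality gives $\mathbb EM_i\ge1+3\mu\varepsilon^2$ for every $i$. In both cases $X$ grows by a fixed amount. So the bound of Theorem 2 is optimal among all strategies.

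## 5 Examples

### 5.1 Values of the constant

**Theorem 4.**

1. *If $\Phi$ is empty, or is a finite set of indicators of intervals, then $c(\Phi)=2$.*
2. *Every $\Phi$ with $k$ elements satisfies $c(\Phi)\ge\frac12+\frac1{32(k+1)}$.*
3. *The truncated means $\Phi_k=\{\min(x,l/k):l=1,\dots,k\}$ satisfy $c(\Phi_k)\le\frac12+\frac1{2k}$, with equality for odd $k$.*
4. *Every single function $\varphi$ satisfies $c(\{\varphi\})\ge1$, with equality for $\varphi(x)=x$.*
5. *We have $c(\Phi)=\frac12$ if and only if the moments determine the distribution, that is, $V_\Phi=\{0\}$.*

We first record three lower bounds. A forecast $G$ has mean $\frac12$ exactly when $\int_0^1G=\frac12$.

**Lemma 2.** *Let $G\in\Gamma$ have mean $\frac12$.*

*(a) If $g\in V_\Phi$ and $\int g\ne0$, then $c(\Phi)\ge2(\int g)^2/\|g\|^2$.*

*(b) Let $W\subseteq V_\Phi$ be a finite-dimensional space of functions with zero integral, and let $P_W$ be the orthogonal projection onto it. Then $c(\Phi)\ge\frac12+2\|P_WG\|^2$.*

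*(c) If $g\in V_\Phi$ and $\langle g,G-\frac12\rangle\ne0$, then $c(\Phi)>\frac12$.*

*Proof.* For (a), assume $\int g>0$ and use the triples $(H_0,g,1)$ and $(H_0,-g,1)$.

For (b) and (c), use the triples $(G,\mathbf 1+g,1)$ and $(G,\mathbf 1-g,0)$. With $I=\int g$ and $r=\langle g,G-\frac12\rangle$, we have
$$
s_0=\tfrac{1+I}2+r,\quad s_1=\tfrac{1-I}2+r,\quad \|h_0\|^2=1+2I+\|g\|^2,\quad \|h_1\|^2=1-2I+\|g\|^2 .
$$
In (b) take $g=2P_WG$. Then $I=0$, $r=2\|P_WG\|^2$ and $\|g\|^2=2r$, so the value is $\frac12+r$. In (c) replace $g$ by $\varepsilon g$. The value becomes $\frac12+2\varepsilon r+O(\varepsilon^2)$, which exceeds $\frac12$ for small $\varepsilon$ of the same sign as $r$. QED

*Proof of Theorem 4.* For $x\in[0,1]$, let $G^x$ be the mixture of $H_x$ with $H_0$ or $H_1$ that has mean $\frac12$ and gives $H_x$ the weight $w_x=1/(2\max(x,1-x))\ge\frac12$. Since $H_0$ and $H_1$ are constant almost everywhere,
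$$
\langle g,G^x\rangle=w_x\langle g,H_x\rangle\qquad\text{whenever }\textstyle\int g=0. \tag{10}
$$

**Part 1.** Let $g$ be a step function equal to $0$ in small neighbourhoods of the endpoints of the intervals and to $1$ elsewhere on $[0,1)$. It is invisible. Lemma 2(a) gives $c(\Phi)\ge2\int g$, which can be made arbitrarily close to $2$.

**Part 2.** Divide $[0,1)$ into $K=2(k+1)$ equal cells with indicators $e_l=H_{(l-1)/K}-H_{l/K}$. Let $W$ be the space of their invisible linear combinations with zero integral. Then $\dim W\ge k+1$.

The functions $\sqrt K\,e_l$ are orthonormal, so $\sum_l\|P_We_l\|^2=(\dim W)/K$. Hence $\|P_We_l\|^2\ge\frac1{4(k+1)}$ for some $l$. One endpoint $x$ of that cell satisfies $\|P_WH_x\|^2\ge\frac1{16(k+1)}$. By (10), $\|P_WG^x\|^2\ge\frac1{64(k+1)}$, and Lemma 2(b) applies.

**Part 3.** Let $P$ be the orthogonal projection that averages a function over each of $k$ equal cells, and let $P^\perp=\mathrm{Id}-P$. For $h\in V$ we have $\int\min(x,z)\,dh(x)=-\int_0^zh$, so $h$ is invisible exactly when $Ph=0$.

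Put $e(y)=\|P^\perp H_y\|^2$. If $y$ has relative position $\beta$ in its cell, then $e(y)=\beta(1-\beta)/k\le\frac1{4k}$. For odd $k$ we have $e(\frac12)=\frac1{4k}$. Lemma 2(b), with $G=H_{1/2}$ and $W$ spanned by $P^\perp G$, then gives the lower bound.

We turn to the upper bound. By convexity, $\|P^\perp G\|^2\le\frac1{4k}$ for every $G\in\Gamma$. Also $\langle P^\perp G,P^\perp H_y\rangle\ge0$, because two nondecreasing functions have nonnegative covariance on each cell. Therefore
$$
\|P^\perp(G-H_y)\|^2\le\tfrac1{4k}+e(y). \tag{11}
$$

Take a test pair and put $\alpha=Ph_0=Ph_1$. The function $y\mapsto\langle\alpha,H_y\rangle$ is continuous and linear on each cell. It therefore attains its two extreme values at grid points $z\le z'$. Put $Z=\frac12(H_z+H_{z'})$. We claim that for all $y$
$$
\langle\alpha,Z-H_y\rangle^2\le\|\alpha\|^2\bigl(\tfrac14-e(y)\bigr). \tag{12}
$$
If $y\in[z,z']$, then $\|Z-H_y\|^2=\frac{z'-z}4$ and $P^\perp Z=0$. So $\|P(Z-H_y)\|^2\le\frac14-e(y)$, which gives (12). If $y\notin[z,z']$, then $z'-z\le1-\frac1k$. By the choice of $z$ and $z'$, the left side of (12) is at most
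$$
\tfrac14\langle\alpha,H_z-H_{z'}\rangle^2\le\|\alpha\|^2\bigl(\tfrac14-\tfrac1{4k}\bigr),
$$
and (12) holds again.

The number $\zeta=\langle\alpha,G_j-Z\rangle$ is the same for $j=0,1$, and
$$
\langle h_j,G_j-H_{y_j}\rangle-\zeta=\langle\alpha,Z-H_{y_j}\rangle+\langle P^\perp h_j,P^\perp(G_j-H_{y_j})\rangle .
$$
By (11), (12) and the Cauchy–Schwarz inequality, the right side has absolute value at most $\sigma\|h_j\|$, where $\sigma^2=\frac14+\frac1{4k}$. Subtracting the cases $j=0$ and $j=1$ gives $s_0+s_1\le\sigma(\|h_0\|+\|h_1\|)$. Finally,
$$
\frac{\|h_0\|^2}{s_0}+\frac{\|h_1\|^2}{s_1}\ge\frac{(\|h_0\|+\|h_1\|)^2}{s_0+s_1},
$$
so the value of the pair is at most $2\sigma^2=\frac12+\frac1{2k}$.

**Part 4.** The equality is Part 3 with $k=1$. For a general $\varphi$, let $e_1$ and $e_2$ be the indicators of $[0,\frac12)$ and $[\frac12,1)$. Some nonzero $g=\beta_1e_1+\beta_2e_2$ is invisible. If $\beta_1\beta_2\ge0$, Lemma 2(a) gives
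$$
c(\{\varphi\})\ge\frac{(\beta_1+\beta_2)^2}{\beta_1^2+\beta_2^2}\ge1 .
$$
Otherwise we may assume $\beta_1<0<\beta_2$. Then $(H_{1/2},\beta_2e_2,1)$ and $(H_{1/2},-\beta_1e_1,0)$ form a test pair. It has $\|h_j\|^2/s_j=2s_j$ for both $j$, so its value is $1$.

**Part 5.** If $V_\Phi=\{0\}$, the learner can run Protocol 2, and Theorems 2 and 3 give $c(\Phi)=\frac12$.

Otherwise take a nonzero $g\in V_\Phi$. If $g$ is constant almost everywhere, Lemma 2(a) gives $c(\Phi)=2$. If not, $\bar g=g-\int g$ is nonzero, so $\langle\bar g,H_x\rangle=\int_x^1\bar g\ne0$ for some $x$. By (10), $\langle g,G^x-\frac12\rangle=\langle\bar g,G^x\rangle\ne0$, and Lemma 2(c) applies. QED

### 5.2 An explicit rule based on the means

When only the means $m_i$ of the forecasts $F_i$ are known, the optimal constant is attained by a one-parameter correction of WA. Put
$$
v_i(\theta)=\frac{q_ie^{\theta m_i}}{\sum_jq_je^{\theta m_j}},
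$$
and choose $\theta$ so that
$$
\sum_iv_i(\theta)m_i=\frac12-\frac14\ln\frac{\sum_iq_ie^{-\theta m_i}e^{-2m_i^2}}{\sum_iq_ie^{-\theta m_i}e^{-2(1-m_i)^2}}. \tag{13}
$$
The right side is rule (3) applied to the means, with the weights tilted in the opposite direction.

**Theorem 5.** *Equation (13) has a solution. For any solution $\theta$, the pool $F=\sum_iv_i(\theta)F_i$ satisfies (1) with $c=1$.*

*Proof.* If all the means coincide, every $\theta$ is a solution. Otherwise the left side of (13) tends to $\max_im_i$ and the right side to $\min_im_i$ as $\theta\to+\infty$. The limits are exchanged as $\theta\to-\infty$, so a solution exists.

Write $v_i=v_i(\theta)$, $m=\sum_iv_im_i$ and $d_i=m_i-m$, and fix $y$. Let $P^\perp$ subtract the average over $[0,1]$, and put $U(G)=\|P^\perp(G-H_y)\|^2$. A forecast $G$ with mean $m_G$ satisfies
$$
\mathrm{CRPS}(G,y)=(m_G-y)^2+U(G).
$$
We have $U(H_x)=|x-y|(1-|x-y|)\le\frac14$, so $U\le\frac14$ on $\Gamma$ by convexity. The function $e^{-2\|z\|^2}$ is concave on the ball $\|z\|^2\le\frac14$. Therefore
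$$
\sum_iv_ie^{2(U(F)-U(F_i))}\le1. \tag{14}
$$

Next, $q_i=v_ie^{-\theta d_i}/\sum_jv_je^{-\theta d_j}\le v_ie^{-\theta d_i}$ by Jensen's inequality. Together with (14) and the Cauchy–Schwarz inequality, this gives
$$
\Bigl(\sum_iq_ie^{\mathrm{CRPS}(F,y)-\mathrm{CRPS}(F_i,y)}\Bigr)^2\le E(y):=\sum_iv_i\,e^{-2\theta d_i-2d_i^2+4d_i(y-m)} .
$$
The function $E$ is convex, and it is proportional to $\sum_iq_ie^{-\theta m_i}e^{2(m-y)^2-2(m_i-y)^2}$. So (13) says precisely that $E(0)=E(1)$. For $y\in[0,1]$ and $\lambda=m+\theta/2$, inequality (5) with $s=4d_i$ now yields
$$
E(y)\le(1-\lambda)E(0)+\lambda E(1)\le\sum_iv_i\,e^{d_i(4\lambda-4m-2\theta)}=1 .
$$
QED

## 6 Conclusion

The factor four between AA and WA under CRPS is entirely the cost of choosing the weights without looking at the current forecasts. Seeing the means removes exactly a factor two. Seeing the whole distributions removes the other factor two, and no less informative set of moments does so. With full information a linear pool has the optimal regret among all strategies.

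Rule (3) keeps one advantage: it is valid for all weightings of the thresholds at once (Korotin et al. 2021), and no pool can be. With experts $H_0$ and $H_1$ and constant outcome $\frac12$, each expert is perfect on one half of $[0,1]$, while every pool loses at least $\frac14$ per step in total. A pool must therefore be computed for the score by which it will be judged.

For $k\ge2$ we have determined the excess of the best constant over $\frac12$ only up to a constant factor. Formula (7) reduces its exact value to a question of approximation in $L^2$, which we leave open.
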